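# Sharp sketch size bounds for reusing TensorSketch in low-rank Tucker decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched alternating least squares (ALS) computes a Tucker decomposition in one pass over the input by drawing one TensorSketch matrix per mode and reusing it in every sweep. Its existing error bounds require a new sketch for each subproblem. We determine the sketch size that reuse needs. For order $N\ge 3$ tensors with dimension size $s$ and failure probability $\delta$, the worst-case size is $\Theta(s^{2(N-1)}/\delta)$, which is quadratic in the number of rows of the unsketched problem. Below this size, the error after two sweeps can be arbitrarily larger than optimal, even with randomized range finder initialization. In contrast, if the computed core singular values stay above $1/\kappa$ times the optimal residual, then $O(\kappa^{4(N-1)}/(\epsilon^2\delta))$ rows make all sweeps $\epsilon$-accurate simultaneously. The dependence on $\kappa$ and $\delta$ is optimal. This justifies reuse for tensors with a dominant low-rank part, and for all tensors once small core singular values are discarded.

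## 1 Introduction

Tucker decomposition approximates a tensor by a small core multiplied by one orthonormal factor matrix in each mode [11]. It is commonly computed by the ALS method known as *higher-order orthogonal iteration* (HOOI) [8]. Each sweep of HOOI solves one rank-constrained least squares problem per mode, and each of these problems reads the whole tensor.

Ma and Solomonik [12] accelerate HOOI by sketching these subproblems. They prove that a TensorSketch whose size is independent of the tensor dimensions solves any fixed subproblem with small relative error. Following Malik and Becker [13], they then keep the same sketch for each mode in all sweeps [12, Section 6.1]. This is why the tensor has to be sketched only once.

From the second sweep on, however, the left-hand-side matrix of a subproblem depends on the sketch applied to it, so the error bound no longer applies. A recent survey records both this gap and the empirical success of reuse [17]. We ask how large a reused sketch must be, and which property of the tensor decides this.

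### 1.1 Our Contributions

We show that the gap is real. On a suitable tensor, fixed before the sketches are drawn, the first sweep records the location of a hash collision in a factor matrix. The second sweep then builds a subproblem whose left-hand side almost contains a null vector of the sketch. One collision anywhere among the relevant rows is enough.

We also show what prevents this. A computed factor matrix lies in an ellipsoid that depends only on the sketch of its own mode, however many sweeps came before. The size of the ellipsoid is governed by the smallest retained singular value of the core.

In summary, we obtain the following results.

- Reuse needs $\Theta(s^{2(N-1)}/\delta)$ rows in the worst case, already for two sweeps and rank four (Theorem 4.1).
- A dimension-independent sketch size is valid for any number of sweeps, under a condition that can be checked at run time (Theorem 5.1). Its dependence on this condition is optimal (Theorem 5.2).
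- The condition holds automatically for well-initialized tensors with a dominant low-rank part (Corollary 5.3). Thresholding enforces it for every tensor without another pass (Corollary 5.4).

### 1.2 Organization

Section 2 describes the algorithm and previous work, and Section 3 recalls the sketching matrices. Section 4 gives the worst-case bound. Section 5 gives the guarantees for all sweeps, and Section 6 concludes. Detailed proofs are in Appendices A and B.

## 2 Background

### 2.1 Notation

The input $\mathcal T\in\mathbb R^{s\times\cdots\times s}$ has order $N\ge3$, and $q=N-1$. Its mode-$n$ matricization is $T_{(n)}$, and $B_n=T_{(n)}^T$. We write $\circ$ for the outer product, $\otimes$ for the Kronecker product, $M^\dagger$ for the pseudo-inverse, and $[M]_R$ for a best rank-$R$ approximation. A matrix with orthonormal columns is identified with its column space when convenient. Asymptotic notation hides factors that depend only on $N$.

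All Tucker ranks equal $R$ unless stated otherwise. We let $\mathcal T^\circ$ be a best Tucker approximation with the given ranks, and put $\tau=\|\mathcal T-\mathcal T^\circ\|_F$.

### 2.2 Tucker-ALS with Reused Sketches

We study the following form of [12, Algorithm 4]. As in [12, Theorem 4.1], truncation uses an exact SVD.

> **Algorithm 1. Sketched Tucker-ALS with reuse**
>
> **Input:** tensor $\mathcal T$, sketch size $m$, and initial orthonormal factors $A_1,\dots,A_N$.
>
> 1. Draw independent TensorSketch matrices $S_1,\dots,S_N\in\mathbb R^{m\times s^q}$, independently of the initial factors. Store each $S_nB_n$.
> 2. For steps $t=1,2,\dots$, with the mode $n$ cycling through $1,\dots,N$:
>    - Set $P=\bigotimes_{j\ne n}A_j$ and $\widetilde X=(S_nP)^\dagger S_nB_n$.
>    - Compute $[\widetilde X]_R=U\Sigma V^T$ and set $A_n=V$.
>    - Let $\widehat{\mathcal T}_t$ be the tensor with mode-$n$ matricization $A_n\Sigma U^TP^T$.

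A sweep consists of $N$ steps. For step $t$ we define
$$\rho_t=\|\mathcal T-\widehat{\mathcal T}_t\|_F,\qquad \rho_t^*=\min_{\operatorname{rank}X\le R}\|PX-B_n\|_F,\qquad \bar\rho_t=\max(\rho_{t-1},\dots,\rho_{t-q}),$$
where $\rho_u=\rho_1^*$ for $u\le0$. Thus $\rho_t^*$ is the residual that an exact HOOI step would attain, and
$$\tau\le\rho_t^*\le\rho_{t-1}\le\bar\rho_t.$$
The smallest diagonal entry of $\Sigma$ at step $t$ is denoted by $\lambda_t$.

### 2.3 Previous Work

For one subproblem and an independent TensorSketch, [12, Theorem 4.1] gives $\rho_t\le(1+O(\epsilon))\rho_t^*$ with probability $1-\delta$, using $m=O(R^q(R^q+\epsilon^{-2})/\delta)$ rows. Reuse originates in [13] and is discussed in the surveys [14, 17]. To our knowledge, neither a guarantee nor a counterexample was known for Algorithm 1 beyond its first sweep. The one-pass Tucker algorithms of Sun et al. [18] and Haselby et al. [10] have guarantees, but they use a separate core sketch and do not feed iterates back into sketched least squares problems.

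Linear sketches can be defeated by adaptively chosen inputs. This was shown in general by Hardt and Woodruff [9], and more efficient attacks appear in [2, 3, 4]. In those works an adversary observes the answers and makes a number of queries that grows with the sketch parameters. Here there is one fixed input, and the only adaptivity comes from $2N$ steps of the algorithm itself.

We use two known ideas. A single collision obstructs a CountSketch subspace embedding, which underlies the quadratic lower bound of Nelson and Nguyễn [15]. Approximate matrix multiplication can be viewed as an embedding of an ellipsoid, as in [6]. Our arguments show that ALS can locate the collision, and identify ellipsoids that contain its whole trajectory.

## 3 Background on Sketching

**Definition 1 (TensorSketch [16]).** Let $\pi_1,\dots,\pi_q:[s]\to\mathbb Z_m$ and $\nu_1,\dots,\nu_q:[s]\to\{\pm1\}$ be independent uniformly random functions. Column $(i_1,\dots,i_q)$ of $S$ has one nonzero entry, equal to $\prod_j\nu_j(i_j)$, in row $\sum_j\pi_j(i_j)$. Two distinct tuples *collide* if they are sent to the same row.

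Any given pair collides with probability $1/m$. The case $q=1$ is CountSketch. Our upper bounds for Section 5 use only the following moment estimate.

**Lemma 3.1 (Second Moment of TensorSketch [1, proof of Lemma 2]).** Let $\Delta=S^TS-I$. Then $\mathbb E\Delta=0$, and for fixed matrices $M,M'$,
$$\mathbb E\|M^T\Delta M'\|_F^2\le\frac{2+3^q}{m}\|M\|_F^2\|M'\|_F^2 .$$

**Definition 2 (Randomized Range Finder Initialization [12, Section 5]).** Fix $\ell,\ell'\ge R$. The RRF initialization takes $A_n$ to be the $R$ leading left singular vectors of $T_{(n)}C_n\Omega_n$. Here $C_n^T$ is a CountSketch with $\ell$ rows, $\Omega_n\in\mathbb R^{\ell\times\ell'}$ is Gaussian, and all these matrices are independent.

## 4 Worst-case Sketch Size under Reuse

If no sketch has a collision, then every $S_n^TS_n=I$ and Algorithm 1 is exact HOOI. By a union bound, this fails with probability at most $Ns^{2q}/(2m)$. The next theorem shows that this trivial estimate has the right order.

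**Theorem 4.1 (Failure in the Second Sweep).** Let $N\ge3$ and $R\ge4$. There are constants $c,C>0$, depending only on $N$, $R$ and, in part (b), on $\ell$, such that the following holds for all $s,m\ge C$ and $\Gamma\ge1$. Put
$$p=c\min\{1,\;s^{2(N-1)}/m\}.$$

(a) There are a tensor $\mathcal T\ne0$ and initial factors for which $\rho_{2N}\ge\Gamma\|\mathcal T\|_F$ with probability at least $p$.

(b) There is a tensor $\mathcal T$ for which, with RRF initialization, $\rho_{2N}\ge\Gamma\bar\rho_{2N}>0$ with probability at least $p$.

On these events, all $2N$ matrices $S_nP$ have full column rank.

Both parts give $\rho_{2N}\ge\Gamma\rho_{2N}^*\ge\Gamma\tau$. So for fixed $N$ and $R$, the worst-case probability of an inaccurate subproblem has order $\min\{1,s^{2q}/m\}$. Reducing it to a small $\delta$ takes
$$m=\Theta\big(s^{2(N-1)}/\delta\big)$$
rows, whatever approximation factor is accepted. The unsketched subproblem has only $s^{N-1}$ rows. With fresh sketches, the same two sweeps need a sketch size independent of $s$.

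The hard tensor fills all but two columns of each factor. Suppose that $S_N$ has a collision between tuples $J$ and $J'$. In step $N$, the two free columns of $A_N$ are filled by sketching error, which encodes $J$ and $J'$. The next $q$ steps decode the coordinates of these tuples into $A_1,\dots,A_q$. Their Kronecker product then almost contains the null vector of $S_N$ created by the collision.

## 5 Sketch Size Bounds for All Sweeps

The failure above relies on singular values that are small relative to $\tau$. The next theorem shows that this is the only obstacle. It allows unequal ranks $R_n\le R$.

**Theorem 5.1 (Reused TensorSketch with Nondegenerate Cores).** Let $\tau>0$, $\kappa\ge\sqrt R$ and $\epsilon,\delta\in(0,1)$. Suppose that
$$m\ge C^N\,\frac{\kappa^{4(N-1)}}{\epsilon^2\delta},$$
where $C$ is an absolute constant. With probability at least $1-\delta$, the following holds simultaneously for every $t$ such that $\lambda_1,\dots,\lambda_{t-1}\ge\tau/\kappa$:
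$$\|P^TS_n^TS_nP-I\|_2\le\tfrac12,\qquad \|\widetilde X-P^TB_n\|_F\le\tfrac\epsilon2\bar\rho_t,\qquad \rho_t\le\rho_t^*+\epsilon\bar\rho_t. \tag{5.1}$$

The error is measured against recent residuals, which may be far smaller than $\|\mathcal T\|_F$. The sketch size depends on neither $s$ nor the number of sweeps. Fresh sketches admit no such bound for $R\ge2$: almost surely some step draws constant hash functions, and then $S_nP$ has rank at most one.

**Theorem 5.2 (Optimality in $\kappa$ and $\delta$).** Let $N\ge3$ and take the ranks $(7,5,\dots,5)$. There are $c,C>0$ depending only on $N$ with the following property. For all $\kappa,m\ge C$ and $\Gamma\ge1$, there are a tensor with $\tau>0$, initial factors and a step $t$ such that
$$\Pr\big[\lambda_1,\dots,\lambda_{t-1}\ge\tau/\kappa\ \text{ and }\ \rho_t\ge\Gamma\bar\rho_t\big]\ge c\min\{1,\;\kappa^{4(N-1)}/m\}.$$

Since (5.1) implies $\rho_t\le2\bar\rho_t$, the factor $\kappa^{4(N-1)}/\delta$ in Theorem 5.1 cannot be improved.

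For tensors with a dominant low-rank part, the hypothesis on $\lambda_t$ can be verified in advance.

**Corollary 5.3 (Dominant Low-rank Part).** Let $\alpha\ge6$ and $\tau>0$. Suppose that $\rho_1^*\le(\alpha-1)\tau$ and that $\sigma_R(T_{(n)})\ge2\sqrt N\alpha\tau$ for every $n$. Then $m=O(\alpha^2R^{2(N-1)}/(\epsilon^2\delta))$ rows suffice for
$$\rho_t\le(1+\epsilon)\rho_t^*\quad\text{for all }t\ge1$$
to hold with probability at least $1-\delta$.

For constant $\alpha$ and $\epsilon$, this is the order of the bound in [12] for a single subproblem.

For general tensors, the hypothesis can be monitored or enforced. From the stored sketches, compute
$$\hat\tau=\max_n\|S_nB_n-[S_nB_n]_R\|_F .$$
Lemma B.1 shows that $\tau/(2\sqrt N)\le\hat\tau\le2\tau$ with high probability. The *thresholded algorithm* deletes from $U\Sigma V^T$ every term whose singular value is below $\frac12\hat\tau\sqrt{\epsilon/R}$. It restores $A_n$ to $R$ columns with orthonormal vectors from the span of the initial $A_n$ that are orthogonal to the retained columns. Such vectors exist by a dimension count, and they receive zero core entries.

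**Corollary 5.4 (Thresholded Algorithm).** For every tensor with $\tau>0$, $m=O(R^{2(N-1)}/(\epsilon^{2N}\delta))$ rows suffice for the thresholded algorithm to satisfy
$$\rho_t\le\rho_t^*+2\epsilon\bar\rho_t\quad\text{for all }t\ge1$$
with probability at least $1-\delta$.

| Setting | Sketch size | Sketches per mode |
|---|---|---|
| Fresh sketches, $I$ sweeps ([12] and a union bound) | $O(IR^q(R^q+\epsilon^{-2})/\delta)$ | $I$ |
| Reuse, arbitrary tensor, fixed $R\ge4$ | $\Theta(s^{2q}/\delta)$ | 1 |
| Reuse, $\lambda_t\ge\tau/\kappa$ | $O(\kappa^{4q}/(\epsilon^2\delta))$ and $\Omega(\kappa^{4q}/\delta)$ | 1 |
| Reuse, dominant low-rank part, constant $\alpha$ | $O(R^{2q}/(\epsilon^2\delta))$ | 1 |
| Reuse with thresholding, arbitrary tensor | $O(R^{2q}/(\epsilon^{2N}\delta))$ | 1 |

*Table 1. Sketch sizes for accurate subproblems, with $q=N-1$. The upper bounds for reuse hold for any number of sweeps.*

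## 6 Conclusions

Reusing TensorSketch in HOOI is unsafe in the worst case unless the sketch is large enough to have no collisions. It is safe at a dimension-independent size when the core singular values are not small relative to the optimal residual, and we determined the exact exponent of this dependence.

As in [12], the guarantees concern subproblems and do not assert global optimality. The lower bounds exhibit failure at a specified step, with a small constant $c$, and do not exclude recovery in later sweeps. We leave open whether the failure probability can approach one, and what the best dependence on $\epsilon$ is. Our analysis also does not cover the algorithm of [13], which updates the core separately and shares hash functions between modes.

## A Detailed Proofs for Section 4

We define the hard tensor in Section A.1 and prove Theorem 4.1(a) in Section A.2. Section A.3 gives a limiting argument, which is used for Theorem 4.1(b) in Section A.4 and later for Theorem 5.2.

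### A.1 The Hard Tensor and the Collision Event

Let $k\ge4$ be even, and put $h=R-2$ and $\zeta=k^{-(q-1)/2}$. The other parameters satisfy
$$\Lambda\ge1,\qquad \frac1{8\sqrt q}\le\mu\le\frac1{4\sqrt q},\qquad 0<\theta\le k^{-1/2}.$$

**Coordinates.** Each mode $n\le q$ has two blocks $I_1,I_2$ of $k$ coordinates, and further coordinate vectors $f_3,\dots,f_h,p_1,p_2,e_*$. For $b=1,2$ and $i\in I_b$, set
$$f_b=k^{-1/2}\mathbf 1_{I_b},\qquad \bar e_i=e_i-k^{-1}\mathbf 1_{I_b}.$$
Mode $N$ has coordinate vectors $y_1,\dots,y_h,r_1,r_2,e_*$, and coordinates $(n,i)$ for $n\le q$ and $i\in I_1\cup I_2$. Let $\bar e_{n,i}$ be the copy of $\bar e_i$ on the coordinates $(n,\cdot)$. Put $F_n=[f_1,\dots,f_h]$ for $n\le q$ and $F_N=[y_1,\dots,y_h]$.

**The tensor.** It has three parts. The first is
$$\mathcal H=f_1\circ f_2\circ\cdots\circ f_2\circ y_1+f_2\circ f_1\circ\cdots\circ f_1\circ y_2+\sum_{b=3}^hf_b\circ\cdots\circ f_b\circ y_b .$$
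It satisfies $H_{(n)}H_{(n)}^T=F_nF_n^T$ for all $n$.

The second part, $\mathcal G$, is a sum of $2q$ terms. For $n\le q$ and $b=1,2$, take the $b$th term of $\mathcal H$, replace its mode-$n$ vector by $p_b$, and replace $y_b$ by $y_{3-b}$.

For the third part, let $g$ be a zero-sum vector with entries $\pm1$ on the coordinates $(1,i)$, $i\in I_1$, and zeros elsewhere. For $n\le q$ and $b=1,2$, define
$$D_{n,b}=\sum_{i\in I_b}\bar e_i\bar e_{n,i}^T+\mathbf 1_{\{n=b=1\}}\big(\theta e_*g^T+e_*e_*^T\big).$$
Let $\mathcal D_{n,b}$ be the tensor with the matrix $D_{n,b}$ in modes $(n,N)$ and the vector $f_b$ in every other mode, and let $\mathcal D=\sum_{n,b}\mathcal D_{n,b}$. Then $\|D_{n,b}\|_2\le3$ and $\|\mathcal D\|_F^2\le2qk$. The hard tensor is
$$\mathcal T=\Lambda\mathcal H+\mu\mathcal G+\mathcal D. \tag{A.1}$$

This tensor and its later variants use at most $ak$ coordinates per mode, where $a$ is independent of $k$. We pad with zeros to size $s$. All factors in the proofs are supported on the coordinates in use, so we restrict the sketches to those coordinates.

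The *single-collision event* is the event that $S_1,\dots,S_q$ have no collision, while $S_N$ has exactly one colliding pair, of the form
$$J=(j_1,\dots,j_q)\in I_1^q,\qquad J'=(j'_1,\dots,j'_q)\in I_2^q.$$
On this event there is a sign $\chi$ such that
$$S_n^TS_n=I\quad(n\le q),\qquad S_N^TS_N=I+\chi(e_Je_{J'}^T+e_{J'}e_J^T). \tag{A.2}$$

**Lemma A.1 (Probability of a Single Collision).** If $m\ge2N(ak)^{2q}$, the single-collision event has probability at least $k^{2q}/(2m)$.

*Proof.* Fix $J$ and $J'$. Their collision is a linear equation modulo $m$ in the hash values, with coefficients in $\{0,\pm1\}$. Since $j_n\ne j_n'$ for all $n$, the coefficient vector determines the pair. It is therefore not proportional to the coefficient vector of any other pair of $S_N$.

The two coefficient vectors thus have a $2\times2$ minor of absolute value $1$ or $2$, so both pairs collide with probability at most $2/m^2$. For a pair in another sketch the joint probability is $1/m^2$. There are at most $N(ak)^{2q}/2$ pairs in total. Hence $(J,J')$ is the only collision with probability at least $m^{-1}(1-N(ak)^{2q}/m)\ge1/(2m)$. Sum over the $k^{2q}$ disjoint choices. ∎

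For Theorem 4.1 we take the largest even $k$ with $ak\le s$ and $2N(ak)^{2q}\le m$. If $s,m\ge C$, then $k\ge4$ and the event has probability at least $c\min\{1,s^{2q}/m\}$.

### A.2 The First Two Sweeps

We work on the single-collision event. Let $w_1$ and $w_2$ be the unit vectors in the directions $\sum_n\bar e_{n,j_n}$ and $\sum_n\bar e_{n,j'_n}$. Both sums have norm $\gamma=\sqrt{q(1-1/k)}$. The tensors $\mathcal H$ and $\mathcal G$ vanish on the fibers $J$ and $J'$, so
$$B_N^Te_J=\zeta\gamma w_1,\qquad B_N^Te_{J'}=\zeta\gamma w_2. \tag{A.3}$$
We have $D_{n,b}w_{3-b}=0$. The vectors $d_{n,b}=D_{n,b}w_b$ are
$$d_{n,1}=\gamma^{-1}\big(\bar e_{j_n}\pm\mathbf 1_{\{n=1\}}\theta e_*\big),\qquad d_{n,2}=\gamma^{-1}\bar e_{j'_n}.$$
They are orthogonal to each other and to $F_n,p_1,p_2$. Their squared norms equal $1/q$, except that $\|d_{1,1}\|^2=1/q+\theta^2/\gamma^2$.

**Lemma A.2 (Steps in Modes $n\le q$).** Suppose that $F_j\subseteq A_j$ for all $j\ne n$. Then $\widetilde X^T\widetilde X$ is block diagonal with respect to $F_n\oplus F_n^\perp$. Its first block is at least $\Lambda^2I$, and its second block is
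$$\mu^2(p_1p_1^T+p_2p_2^T)+\sum_bD_{n,b}A_NA_N^TD_{n,b}^T. \tag{A.4}$$

*Proof.* By (A.2), $\widetilde X^T\widetilde X=B_n^TPP^TB_n$. Call the product of the vectors of a rank-one term in the modes other than $n$ its *cofactor*. The terms of (A.1) fall into three classes.

- The terms of $\mathcal H$, and the two terms of $\mathcal G$ with $p_b$ in mode $n$, have orthonormal cofactors in $\bigotimes_{j\ne n}F_j$.
- The terms of $\mathcal D_{n,b}$ have cofactors in $f_b^{\otimes(q-1)}\otimes F_N^\perp$.
- Every other term has its mode-$n$ vector in $F_n$, and has a vector of $F_j^\perp$ in some mode $j\le q$, $j\ne n$.

The cofactor spaces just described, with one space for each $b$ in the second class, are mutually orthogonal and invariant under $PP^T$. So their contributions add. The first class gives $\Lambda^2F_nF_n^T+\mu^2\sum_bp_bp_b^T$. The second gives the sum in (A.4). The third gives a positive semidefinite matrix supported on $F_n$. ∎

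Put $\phi_b=f_b^{\otimes q}$ and
$$\phi_\pm=\frac{\phi_1\pm\chi\phi_2}{\sqrt2},\qquad w_\pm=\frac{\chi w_2\pm w_1}{\sqrt2},\qquad \beta_\pm=\frac{\sqrt{q(k-1)}}{k^q\pm1}.$$

**Lemma A.3 (Recording the Collision).** Suppose that $A_n=F_n\oplus\operatorname{span}(p_1,p_2)$ for all $n\le q$. In the mode-$N$ step, $\sigma_{\min}(S_NP)^2\ge1/2$. In a suitable orthonormal basis of the range of $P$, the rows of $\widetilde X$ indexed by $\phi_\pm$ are $\beta_\pm w_\pm^T$, and the remaining rows span $F_N$.

*Proof.* Start with the basis consisting of products of the vectors $f_b$ and $p_b$. The range of $D_{n,b}$ is orthogonal to $A_n$, so only $\mathcal H$ and $\mathcal G$ contribute to $P^TB_N$. The rows of $P^TB_N$ span $F_N$, and those indexed by $\phi_1,\phi_2$ vanish.

The only basis vector that is nonzero at $J$ is $\phi_1$, and the only one nonzero at $J'$ is $\phi_2$. Both entries equal $k^{-q/2}$. Now replace $\phi_1,\phi_2$ by $\phi_\pm$. By (A.2), $P^TS_N^TS_NP$ is diagonal, with entries $1\pm k^{-q}$ at $\phi_\pm$ and $1$ elsewhere. By (A.3), $P^TS_N^TS_NB_N$ has rows $k^{-q/2}\zeta\gamma w_\pm^T$ at $\phi_\pm$ and otherwise agrees with $P^TB_N$. The normal equations give the claim. ∎

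Call the factors *trapped* if $A_n=F_n\oplus\operatorname{span}(d_{n,1},d_{n,2})$ for all $n\le q$. We also allow $A_1$ to have further columns orthogonal to this space and to $e_*$. Put $J^*=(*,j_2,\dots,j_q)$.

**Lemma A.4 (A Nearly Singular Subproblem).** If the factors are trapped, then $S_NP$ has full column rank and $\|P^Te_{J^*}\|\le2\theta$. Moreover, for every vector $v$,
$$e_{J^*}^TP(S_NP)^\dagger S_Nv=v(J^*).$$

*Proof.* We have $\|P^Te_{J^*}\|\le\|A_1^Te_*\|=\theta/\sqrt{1-1/k+\theta^2}$. This is at most $2\theta$ and is less than $1$, so $e_{J^*}$ is not in the range of $P$.

The kernel of $S_N$ is spanned by $z=e_J-\chi e_{J'}$. Each $A_n$ contains $e_{j'_n}$, each $A_n$ with $n\ge2$ contains $e_{j_n}$, and $A_1$ contains $e_{j_1}\pm\theta e_*$. Hence the range of $P$ contains $z\pm\theta e_{J^*}$, for the sign occurring in $d_{1,1}$. It therefore does not contain $z$, which proves full column rank.

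Finally, $S_N^TS_N(z\pm\theta e_{J^*})=\pm\theta e_{J^*}$. Testing the normal equations against $z\pm\theta e_{J^*}$ gives the identity. ∎

**Proof of Theorem 4.1(a).** Take $\Lambda=1$. Initialize with $A_n=F_n\oplus\operatorname{span}(p_1,p_2)$ for $n\le q$ and $A_N=F_N\oplus\operatorname{span}(r_1,r_2)$.

Since $D_{n,b}A_N=0$, Lemma A.2 shows that the first $q$ steps leave the factors unchanged. By Lemma A.3, step $N$ produces a matrix of rank exactly $R$ and sets $A_N=F_N\oplus\operatorname{span}(w_1,w_2)$.

In the next $q$ steps, (A.4) equals $\mu^2\sum_bp_bp_b^T+\sum_bd_{n,b}d_{n,b}^T$. Since $\|d_{n,b}\|>\mu$ and $\Lambda>\mu$, the factors become trapped.

In step $2N$, apply Lemma A.4 to $v=B_Ne_*$, for which $v(J^*)=\zeta$. We obtain $\|\widetilde Xe_*\|\ge\zeta/(2\theta)$. Truncation preserves the largest singular value, so
$$\rho_{2N}\ge\frac{\zeta}{2\theta}-\|\mathcal T\|_F.$$
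As $\|\mathcal T\|_F$ stays bounded when $\theta\to0$, a small $\theta$ gives the result. ∎

### A.3 The Limit of Large $\Lambda$

**Lemma A.5 (Deflation).** Let $X_\Lambda=\Lambda K_\Lambda F^T+E_\Lambda$, where $K_\Lambda\to K$ and $E_\Lambda\to E$ as $\Lambda\to\infty$. Suppose that $K$ and $F$ each have $h$ orthonormal columns. Let $\Pi_\Lambda$ project onto the $h$ leading right singular vectors of $X_\Lambda$. Then
$$\limsup\Lambda\|F^T(I-\Pi_\Lambda)\|_F\le2\|E\|_F,\qquad X_\Lambda-[X_\Lambda]_h\to(I-KK^T)E(I-FF^T).$$

*Proof.* By the Eckart–Young theorem, $\|X_\Lambda(I-\Pi_\Lambda)\|_F\le\|E_\Lambda\|_F$. Hence $\Lambda\|K_\Lambda F^T(I-\Pi_\Lambda)\|_F\le2\|E_\Lambda\|_F$, which gives the first claim.

Since $X_\Lambda/\Lambda\to KF^T$, we have $\Pi_\Lambda\to FF^T$, and the corresponding left projector $\Pi'_\Lambda$ tends to $KK^T$. Now
$$X_\Lambda-[X_\Lambda]_h=(I-\Pi'_\Lambda)K_\Lambda\cdot\Lambda F^T(I-\Pi_\Lambda)+(I-\Pi'_\Lambda)E_\Lambda(I-\Pi_\Lambda).$$
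The first term is a matrix tending to zero times a bounded matrix. The second tends to the stated limit. ∎

Write $\mathcal T=\Lambda\mathcal H+\mathcal E$, with $\mathcal E$ independent of $\Lambda$. We define a *limit iteration* on factors with $F_j\subseteq A_j$. Its mode-$n$ step forms $K=P^TH_{(n)}^TF_n$, which has orthonormal columns, and
$$E'=(I-KK^T)(S_nP)^\dagger S_nE_{(n)}^T(I-F_nF_n^T).$$
It sets $A_n$ to the span of $F_n$ and the $R_n-h$ leading right singular vectors of $E'$. Call the step *regular* if $\sigma_{\min}(S_nP)^2\ge1/2$ and $\sigma_{R_n-h}(E')>\sigma_{R_n-h+1}(E')$.

**Lemma A.6 (Passage to Finite $\Lambda$).** Fix sketches in the single-collision event, and suppose that $\mathcal E(J^*,*)=\zeta$. Let $t\ge2N$ be a multiple of $N$. Suppose that, from every limit point of the initial factors as $\Lambda\to\infty$, the limit iteration makes $t-1$ regular steps and ends with trapped factors. Then Algorithm 1 satisfies
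$$\liminf_{\Lambda\to\infty}\rho_t\ge\frac\zeta{2\theta}-\|\mathcal E\|_F,\qquad \limsup_{\Lambda\to\infty}\bar\rho_t\le(4N+1)\|\mathcal E\|_F.$$
For large $\Lambda$, the first $t$ matrices $S_nP$ have full column rank.

*Proof.* By compactness, it suffices to treat sequences $\Lambda\to\infty$ along which all factor matrices in the first $t$ steps converge. The pseudo-inverse is continuous at matrices of full column rank. So Lemma A.5 applies at each step, with $K_\Lambda=(S_nP)^\dagger S_nH_{(n)}^TF_n$. By induction and regularity, the factors of the first $t-1$ steps converge to those of the limit iteration, and $\lambda_u\to\sigma_{R_n-h}(E')$ for $u<t$. Regularity and Lemma A.4 give the claim about column rank.

At step $t$, the limit satisfies $e_{J^*}^TPK=0$, because $\mathcal H$ vanishes on the fiber $J^*$. Lemma A.4 then gives $e_{J^*}^TPE'e_*=\zeta$, so $\|E'\|_2\ge\zeta/(2\theta)$. By Lemma A.5, the $(h+1)$st singular value of the mode-$N$ matricization of $\widehat{\mathcal T}_t$ tends to $\|E'\|_2$. On the other hand, $\sigma_{h+1}(T_{(N)})\le\|\mathcal E\|_F$. Weyl's inequality gives the first bound.

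At a regular step, $\|(S_nP)^\dagger S_n\|_2\le2$. Lemma A.5 therefore gives $\limsup\Lambda\|(I-A_nA_n^T)F_n\|_F\le4\|\mathcal E\|_F$ for the computed factor. The $q$ steps preceding $t$ are exact by (A.2), and involve only computed factors. Each of them projects $\mathcal T$ orthogonally onto the product of the current factors. Its residual is at most
$$\|\mathcal E\|_F+\sum_j\Lambda\|(I-A_jA_j^T)F_j\|_F,$$
which gives the second bound. ∎

### A.4 Randomized Range Finder Initialization

**Proof of Theorem 4.1(b).** Add $a'k$ new coordinates to every mode. Add to (A.1) a diagonal tensor $\mathcal N$ on these coordinates, with diagonal entries $\mu/4$. It will have enough Frobenius mass to occupy the free columns of the RRF factors, while being too weak for ALS to retain. The constant $a'$ depends only on $N,R,\ell$.

*The initial factors.* The $h$ cofactors of $\mathcal H$ in mode $n$ have disjoint supports, so their images under $C_n$ are independent. Each image avoids any fixed proper subspace of $\mathbb R^\ell$ with probability at least $1/(2\ell)$. To see this, condition on the buckets and signs of all but one coordinate in its support. Some coordinate vector of $\mathbb R^\ell$ lies outside the subspace, and for that bucket at most one sign puts the image in the subspace. Thus all $H_{(n)}C_n$ have rank $h$ with probability at least $c_0=(2\ell)^{-hN}$.

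By Markov's inequality, $\|D_{(N)}C_N\|_F^2\le8qk/c_0$ except with probability $c_0/4$. For large $a'$, Chebyshev's inequality shows that every bucket of every $C_n$ receives at least $a'k/(2\ell)$ entries of $\mathcal N$, except with probability $c_0/4$. In that case
$$\|T_{(n)}C_nx\|^2\ge\frac{\mu^2a'k}{32\ell}\|x\|^2\quad\text{for all }x. \tag{A.5}$$
These three events do not depend on $\Lambda$, and they hold together with probability at least $c_0/2$.

On their intersection, almost surely $H_{(n)}C_n\Omega_n$ has rank $h$ and $T_{(n)}C_n\Omega_n$ has rank at least $R$. Hence the initial factors are supported on the coordinates in use, and each of their limit points contains $F_n$.

The rows of $T_{(N)}$ indexed by $*$ and by the pairs $(n,i)$ are those of $D_{(N)}$. By (A.5), a unit vector in the range of $T_{(N)}C_N$ has squared norm at most $256q\ell/(c_0\mu^2a')$ on these coordinates. Choose $a'$ so that this is at most $(\mu/12)^2$. Then the initial factor satisfies $\|D_{n,b}A_N\|_2\le\mu/4$, and so do its limit points.

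*The limit iteration.* Intersect with the single-collision event, which is independent of the initialization. For $n\le q$, the cofactor argument of Lemma A.2 shows that $E'^TE'$ equals (A.4) plus a contribution from $\mathcal N$. That contribution is supported on the new coordinates and has norm at most $\mu^2/16$.

The first $q$ limit steps are therefore regular and select $p_1,p_2$. In step $N$, the tensor $\mathcal N$ is annihilated by $P^T$ and vanishes on the fibers $J,J'$. By Lemma A.3, the nonzero rows of $E'$ are $\beta_\pm w_\pm^T$, so this step is regular and selects $w_1,w_2$. The next $q$ steps are regular and produce trapped factors, as in part (a).

*Choice of parameters.* Lemma A.6 applies with $t=2N$. Since $\|\mathcal E\|_F$ is bounded uniformly in $\theta$, we can fix $\theta$ in advance so small that
$$\frac{\zeta}{2\theta}>\big(1+(4N+1)\Gamma\big)\|\mathcal E\|_F.$$
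Then almost every outcome in the intersection has $\rho_{2N}\ge\Gamma\bar\rho_{2N}$ and full column ranks for all large $\Lambda$. By Fatou's lemma, one deterministic $\Lambda$ achieves this with at least half the probability of the intersection. Finally, $\bar\rho_{2N}\ge\tau>0$ because $T_{(N)}$ has rank greater than $R$. ∎

## B Detailed Proofs for Section 5

### B.1 Error Bound for All Sweeps

**Proof of Theorem 5.1.** Condition on the initial factors. Put $\lambda=\tau/\kappa$ and $B_n^\circ=(T^\circ_{(n)})^T$.

*An event that does not involve the iterates.* Let $Q_j$ be an orthonormal basis for the sum of the column spaces of $T^\circ_{(j)}$ and of the initial $A_j$. It has at most $2R$ columns. Define
$$M_j=\big[\,Q_j,\ \ \lambda^{-1}(I-Q_jQ_j^T)B_j^TS_j^T\,\big].$$
This matrix depends only on $S_j$.

We have $\|(I-Q_jQ_j^T)B_j^T\|_F\le\tau$. Since $m\ge2+3^q$, Lemma 3.1 gives $\mathbb E\|S_jx\|^4\le2\|x\|^4$ for fixed $x$. Minkowski's inequality then yields
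$$(\mathbb E\|M_j\|_F^4)^{1/2}\le2R+2\kappa^2\le4\kappa^2.$$

For a mode $n$, let $M=\bigotimes_{j\ne n}M_j$ and $\Delta=S_n^TS_n-I$. These are independent, and $\mathbb E\|M\|_F^4\le(4\kappa^2)^{2q}$. Set $\eta=\epsilon/(12\sqrt q\,3^q)$. By Lemma 3.1 and Markov's inequality, the bounds
$$\|M^T\Delta M\|_F\le\eta,\qquad \|M^T\Delta(B_n-B_n^\circ)\|_F\le\eta\tau \tag{B.1}$$
hold for all $n$, except with probability at most $2N(2+3^q)(4\kappa^2)^{2q}/(m\eta^2)\le\delta$. The rest of the proof is deterministic.

*Representation of the factors.* We use induction on $t$. Suppose that $\lambda_1,\dots,\lambda_{t-1}\ge\lambda$ and that (5.1) holds at the earlier steps. We claim that each factor used at step $t$ can be written as
$$A_j=M_jY_j,\qquad Y_j=\begin{bmatrix}Q_j^TA_j\\ Z_j\end{bmatrix},\qquad \|Z_j\|_2^2\le2,\qquad \|Z_jA_j^TT_{(j)}\|_F^2\le8\bar\rho_t^2. \tag{B.2}$$

For an initial factor, take $Z_j=0$. Otherwise $A_j$ was computed at a step $u\in\{t-q,\dots,t-1\}$. With $P,U,\Sigma$ from that step,
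$$A_j=B_j^TS_j^T(S_jP)^{\dagger T}U\Sigma^{-1}.$$
So we take $Z_j=\lambda(S_jP)^{\dagger T}U\Sigma^{-1}$. Since $\|(S_jP)^\dagger\|_2^2\le2$ and $\lambda_u\ge\lambda$, we have $\|Z_j\|_2^2\le2$. The singular values cancel in
$$Z_jA_j^T(\widehat T_u)_{(j)}=\lambda(S_jP)^{\dagger T}UU^TP^T,$$
so this matrix has Frobenius norm at most $\lambda\sqrt{2R}\le\sqrt2\tau$. Hence $\|Z_jA_j^TT_{(j)}\|_F\le\sqrt2(\tau+\rho_u)$, which proves (B.2).

*The left-hand side.* At step $t$ we now have $P=MY$, where $Y=\bigotimes_{j\ne n}Y_j$ and $\|Y\|_2^2\le3^q$. By (B.1), $\|P^T\Delta P\|_2\le3^q\eta\le1/2$.

*The residual.* Let $X=P^TB_n$ and $Q=\bigotimes_{j\ne n}Q_j$. The block structure of the $Y_j$ splits the rows of $YX$ into $2^q$ blocks. The block that uses no $Z_j$ is $Q^TPX$. Let $W$ be $YX$ with $Q^TB_n^\circ$ subtracted from this block. Since $B_n^\circ=QQ^TB_n^\circ$,
$$PX-B_n^\circ=MW.$$

The modified block has norm at most $\|PX-B_n\|_F+\tau\le2\bar\rho_t$. For each $j$, the blocks that use $Z_j$ are obtained from $Z_jA_j^TT_{(j)}$ by applying $Y_iA_i^T$ in each mode $i\ne j,n$. By (B.2), their total squared norm is at most $3^{q-1}\cdot8\bar\rho_t^2$. Therefore
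$$\|W\|_F^2\le(4+8q\,3^{q-1})\bar\rho_t^2\le4q\,3^q\bar\rho_t^2.$$

Since $P^T(B_n-PX)=0$, the normal equations give
$$\widetilde X-X=(P^TS_n^TS_nP)^{-1}Y^TM^T\Delta\big((B_n-B_n^\circ)-MW\big).$$
By (B.1),
$$\|\widetilde X-X\|_F\le2\cdot3^{q/2}\eta(\tau+\|W\|_F)\le6\sqrt q\,3^q\eta\,\bar\rho_t=\tfrac\epsilon2\bar\rho_t.$$

*Truncation.* The optimality of $[\widetilde X]_R$ and the triangle inequality give
$$\|X-[\widetilde X]_R\|_F\le\|X-[X]_R\|_F+2\|\widetilde X-X\|_F.$$
For every $X'$ we have $\|PX'-B_n\|_F^2=\|PX-B_n\|_F^2+\|X'-X\|_F^2$. Hence $\rho_t\le\rho_t^*+2\|\widetilde X-X\|_F$, which completes the induction. For unequal ranks, replace $R$ by $R_n$ in this last step. ∎

### B.2 Optimality of the Bound

In Section A.2 the singular values $\beta_\pm$ are very small. We now modify the tensor so that the collision first causes a small rotation of $A_N$, which later sweeps amplify. All retained singular values then stay bounded below.

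**Proof of Theorem 5.2.** Start from (A.1) with $h=3$. Add to mode 1 a copy of the mode-$N$ coordinates $r_1,r_2$ and $(n,i)$, and denote the copying map by $\iota$. Let $D_{1,3}$ send $r_b$ to $\frac12\iota r_b$, send $e_{n,i}$ to $\iota e_{n,i}$, and vanish on the other coordinates. Define $\mathcal D_{1,3}$ as before, with $f_3$ in the remaining modes. Take
$$\mathcal T=\Lambda\mathcal H+\mathcal E,\qquad \mathcal E=\mu\mathcal G+\mathcal D+\mathcal D_{1,3}+\beta_+(\phi_1\circ r_1+\phi_2\circ r_2).$$
Then $0<\tau\le\|\mathcal E\|_F\le\sqrt{5qk}$.

Use the initial factors of Theorem 4.1(a) in modes $2,\dots,N$. The initial $A_1$ is never used. We follow the limit iteration on the single-collision event.

Put $r_\pm=(r_1\pm\chi r_2)/\sqrt2$. We show that, until the factors are trapped, each sweep starts with
$$A_N=F_N\oplus\operatorname{span}(r_++x_+w_+,\ r_-+x_-w_-),\qquad x_\pm\ge0.$$
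Initially $x_\pm=0$.

*Modes $n\le q$.* The last two terms of $\mathcal E$, those containing $\phi_b$, have their mode-$n$ vectors in $F_n$. They are therefore removed when $E'$ is formed. By the cofactor argument, $E'^TE'$ equals (A.4), with $b=3$ included when $n=1$.

For $b=1,2$, the summand in (A.4) is $\omega\,d_{n,b}d_{n,b}^T$, where
$$\omega=\frac12\left(\frac{x_+^2}{1+x_+^2}+\frac{x_-^2}{1+x_-^2}\right).$$
The summand with $b=3$ has rank two. Its eigenvectors are $\iota(r_\pm+2x_\pm w_\pm)$, with eigenvalues at least $1/4>\mu^2$. They occupy the two extra columns of $A_1$.

If $\omega/q<\mu^2$ and $\theta$ is small enough, all $q$ steps are regular and select $p_1,p_2$. If $\omega/q>\mu^2$, all $q$ steps are regular and the factors become trapped. In both cases the retained singular values of $E'$ are at least $\mu$.

*Mode $N$, before trapping.* The extra columns of $A_1$ vanish on $I_1\cup I_2$, so the computation in Lemma A.3 still applies to the terms of (A.1). The terms containing $\phi_b$ have their columns in the range of $P$, so they are fitted exactly. The tensor $\mathcal D_{1,3}$ vanishes on the fibers $J,J'$, so it contributes its exact projection.

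Thus $E'$ has four nonzero rows, two in each of the orthogonal planes $\operatorname{span}(r_\pm,w_\pm)$. In each plane:

- one row is $\beta_+r_\pm+\beta_\pm w_\pm$, of norm at most $\sqrt2\beta_-<1/2$;
- the other is a positive multiple of $r_\pm+4x_\pm w_\pm$, of norm at least $1/2$.

Each plane therefore has one singular value at least $1/2$ and one below $1/2$. The step is regular and selects one direction from each plane.

The Gram matrix of the two rows in a plane has positive entries. By the Perron–Frobenius theorem, the selected direction is a combination of these rows with positive coefficients. Since $\beta_\pm\ge\beta_+$, the new values satisfy
$$x_\pm^{\rm new}>0,\qquad x_\pm^{\rm new}\ge\min(4x_\pm,1).$$

*Choice of parameters.* The recursion for $x_\pm$ depends only on $k$ and $q$. It starts with $\omega=0$ and reaches $\omega\ge1/2$ after finitely many sweeps. Choose $\mu$ in its allowed interval so that $q\mu^2$ differs from all these finitely many values of $\omega$. For all small $\theta$, the factors become trapped in the first sweep with $\omega>q\mu^2$. Let $t\ge2N$ be the last step of that sweep.

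Now apply Lemma A.6, taking first $\theta$ small and then $\Lambda$ large. There are finitely many possible sketches, so one $\Lambda$ serves for the whole single-collision event. On this event $\rho_t\ge\Gamma\bar\rho_t$. By the convergence of $\lambda_u$ shown in the proof of Lemma A.6, we also have, for all $u<t$,
$$\lambda_u\ge\frac\mu2\ge\frac{\tau}{36q\sqrt k}.$$
Take the largest even $k$ with $36q\sqrt k\le\kappa$ and $2N(ak)^{2q}\le m$. Lemma A.1 gives probability at least $c\min\{1,\kappa^{4q}/m\}$. ∎

### B.3 Dominant Low-rank Part and Thresholding

**Proof of Corollary 5.3.** Put $L=2+\sqrt q\,\alpha$. Apply Theorem 5.1 with $\kappa=\sqrt R$ and accuracy $\epsilon/L$. We show by induction that $\rho_t\le L\tau$, that $\lambda_t\ge\tau$, and that every factor in use satisfies
$$\|(I-A_jA_j^T)T^\circ_{(j)}\|_F\le\alpha\tau. \tag{B.3}$$
For the initial factors with $j\ge2$, the left side is at most $\rho_1^*+\tau\le\alpha\tau$.

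At step $t$, the induction hypothesis and (5.1) give $\|\widetilde X-P^TB_n\|_F\le\epsilon\tau/2$ and
$$\rho_t\le\rho_t^*+\epsilon\tau\le(1+\epsilon)\rho_t^*.$$
The candidate $P^TB_n^\circ$ and (B.3) give $\rho_t^*\le\tau+\sqrt q\,\alpha\tau$. So $\rho_t\le L\tau$.

Let $U_j$ be an orthonormal basis for the range of $T^\circ_{(j)}$. We have
$$\sigma_R(T^\circ_{(j)})\ge(2\sqrt N\alpha-1)\tau\ge\sqrt{2q}\,\alpha\tau.$$
Hence (B.3) implies $\sigma_{\min}(A_j^TU_j)^2\ge1-1/(2q)$. Multiplying over $j\ne n$ gives
$$\|P^TB_n^\circ x\|\ge\|B_n^\circ x\|/\sqrt2\quad\text{for all }x. \tag{B.4}$$

Also $\|\widetilde X-P^TB_n^\circ\|_F\le2\tau$. It follows that $\lambda_t\ge\sqrt q\,\alpha\tau-2\tau\ge\tau$. Since $P^TB_n^\circ$ has rank at most $R$, the new factor satisfies $\|\widetilde X(I-A_nA_n^T)\|_F\le2\tau$. By (B.4), $\|B_n^\circ(I-A_nA_n^T)\|_F\le4\sqrt2\,\tau\le\alpha\tau$, which is (B.3) for the new factor. ∎

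The next lemma is the projection-cost preservation argument of [5], included for completeness.

**Lemma B.1 (Estimating the Optimal Residual).** There is an absolute constant $C$ such that, if $m\ge CN3^qR^2/\delta$, then $\tau/(2\sqrt N)\le\hat\tau\le2\tau$ with probability at least $1-\delta$.

*Proof.* Fix $n$ and let $\Delta=S_n^TS_n-I$. Let $U$ contain the $R$ leading left singular vectors of $B_n$, and put $B'=B_n-[B_n]_R$ and $\tau_n=\|B'\|_F$. By Lemma 3.1, with probability at least $1-\delta/N$,
$$\|U^T\Delta U\|_F\le\tfrac1{10},\quad \|U^T\Delta B'\|_F\le\tfrac{\tau_n}{10},\quad \|B'^T\Delta B'\|_F\le\tfrac{\tau_n^2}{10\sqrt R},\quad |\operatorname{tr}B'^T\Delta B'|\le\tfrac{\tau_n^2}{10}.$$
For the trace bound, apply Lemma 3.1 to each column and use Minkowski's inequality.

For every orthogonal projector $\Pi$ of corank $R$, expanding $B_n=[B_n]_R+B'$ gives
$$\big|\|S_nB_n\Pi\|_F^2-\|B_n\Pi\|_F^2\big|\le\tfrac1{10}\|B_n\Pi\|_F^2+\tfrac15\tau_n\|B_n\Pi\|_F+\tfrac15\tau_n^2\le\tfrac12\|B_n\Pi\|_F^2.$$
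Minimize over $\Pi$ and use the HOSVD bounds $\max_n\tau_n^2\le\tau^2\le\sum_n\tau_n^2$ [7]. ∎

**Proof of Corollary 5.4.** Set $\kappa=4\sqrt{NR/\epsilon}$. Intersect the events of (B.1) and Lemma B.1, each with failure probability $\delta/2$. The threshold then lies between $\tau/\kappa$ and $\tau\sqrt{\epsilon/R}$.

The representation (B.2) holds as before, with $U$ and $\Sigma$ restricted to the retained terms. The replacement columns lie in the range of $Q_j$, so we take their columns of $Z_j$ to be zero. The induction of Section B.1 therefore gives $\|\widetilde X-X\|_F\le\epsilon\bar\rho_t/2$ at every step.

The deleted terms have total squared norm at most $\epsilon\tau^2$. The truncation argument now gives
$$\rho_t\le\sqrt{(\rho_t^*)^2+\epsilon\tau^2}+2\|\widetilde X-X\|_F\le\rho_t^*+2\epsilon\bar\rho_t,$$
where the last inequality uses $\tau\le\rho_t^*\le\bar\rho_t$. ∎
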